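# The Defect Functions of Bayesian Networks with Binary and $r$-State Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix a directed acyclic graph with hidden nodes, let some of its variables be binary, and give all the others $r$ states. We determine exactly which functions of $r$ occur as the gap between the *expected* and the *effective dimension* of such a family. They are the nullities of matrices of linear forms that have size polynomial in $r$ and coefficients $0,\pm1$ computable in space $O(\log r)$. In particular, one fixed graph implies a polynomial constraint precisely when $r$ is prime, and no algorithm decides whether such a family contains a defective model. The graphs we construct have many hidden nodes, and nothing is claimed about naive Bayesian networks.

## 1 INTRODUCTION

Counting the parameters of a Bayesian network with hidden variables can overstate its dimension. A network is *defective* if its dimension is smaller than both the parameter count and the dimension of the probability simplex. Garcia (2004) singled out the recognition of defective networks as the central question about effective dimension. Using results on secant varieties (Catalisano, Geramita and Gimigliano 2002), he gave infinite families of naive Bayesian networks whose dimension is known without computation, and pointed towards a classification of the defective ones.

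In this paper, we find how complicated such a classification must be for general graphs. We consider families in which the graph is fixed and each variable has either $2$ or $r$ states. Theorem 1 characterizes the defect of such a family as a function of $r$. Every polynomially bounded function computable in space $O(\log r)$ occurs. It follows that one cannot decide whether all members of a family have the expected dimension, or whether any member implies an observable equality constraint.

Earlier results suggest much more regular behavior. The naive Bayesian network with features of $3,n,n$ states and $(3n-1)/2$ classes is defective for odd $n\ge3$ (Strassen 1983), and the conjectural list of all defective naive networks is short (Abo, Ottaviani and Peterson 2009). The dimension of a latent tree reduces to that of naive networks (Zhang and Kočka 2004). Restricted Boltzmann machines have the expected dimension (Montúfar and Morton 2017), as do two-component mixtures of decomposable models other than clique stars (Alexandr, Coons and Sturma 2024). When the hidden state spaces are unrestricted, there is a dimension formula for every graph (Evans 2018). We know of no earlier family of our kind whose dimension was shown not to be eventually quasi-polynomial in $r$.

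The closest undecidability results concern the implication problem for conditional independence (Li 2023; Kühne and Yashfe 2022). There one asks for a special distribution, which can carry a combinatorial structure. Effective dimension is determined by *generic* probability tables, in which no entry can be prescribed and no two entries can be tied.

Our main step is therefore to extract an exact counter from generic data. We use a divided difference operator that is nilpotent for every choice of distinct nodes, a variant of the differentiation matrices in (Calogero 2001). We also use von Staudt's arithmetic in the operator form of (von Neumann 1960), and the simulation of Turing machines by counter machines (Fischer, Meyer and Rosenberg 1968). Our removal of unwanted constraints by additional hidden parents adapts a tangent space argument of (Evans 2018).

## 2 MODEL SELECTION AND FAMILIES OF NETWORKS

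A Bayesian network $M$ with hidden variables parametrizes the observable distributions

$$\theta_x=\sum_h\prod_i p_i\big((x,h)_i\mid (x,h)_{\mathrm{pa}(i)}\big),$$

where the $p_i$ are arbitrary conditional probability tables. We follow the terminology of (Garcia 2004).

- The *standard dimension* is the number of free table entries.
- The *complete dimension* is the number of joint observable states minus one.
- The *expected dimension* is the smaller of these two numbers.
- The *effective dimension* is the dimension of the Zariski closure of the model.

The effective dimension equals the generic rank of the Jacobian of the parametrization. It was proposed as the penalty in model selection scores by Geiger, Heckerman and Meek (1996). The *defect* is the expected dimension minus the effective dimension. A *constraint* is a nonzero polynomial function on the affine hull of the simplex that vanishes on the model.

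A *family* is a directed acyclic graph in which each node is marked as observed or hidden, and as binary or $r$-state. It gives a network $M(r)$ for every $r\ge2$. We may also use variables with $2^\alpha r^\beta$ states, for fixed $\alpha,\beta$. Such a variable splits into $\alpha$ binary and $\beta$ $r$-state nodes that form a complete acyclic graph and share its parents and children. This changes none of the four dimensions.

A *uniform sequence* consists of $p(r)\times q(r)$ matrices $A_r$, $r\ge 2$, with entries

$$(A_r)_{ij}=\sum_{0\le y<z(r)}a(r,i,j,y)\,x_y,\qquad a(r,i,j,y)\in\{-1,0,1\}.$$

We require that $p,q,z\le r^c$ for a constant $c\ge1$, and that a Turing machine computes $p,q,z,a$ from binary inputs in space $O(\log r)$. The *nullity* of $A_r$ is $q(r)$ minus its rank over $\mathbb C(x)$. Finding such ranks is the problem posed in (Edmonds 1967).

**Theorem 1.** *For a function $f:\{2,3,\ldots\}\to\mathbb N$ the following are equivalent.*

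*(i) There is a family, with binary and $r$-state variables, such that $M(r)$ has defect $f(r)$ for every $r\ge2$.*

*(ii) There is a uniform sequence such that $A_r$ has nullity $f(r)$ for every $r\ge2$.*

*The family can be computed from the Turing machine and the constants in its bounds. It can be chosen so that the expected dimension always equals the complete dimension. Then $f(r)$ is the codimension of $M(r)$ in the simplex.*

*Proof that (i) implies (ii).* Let the graph have $n$ nodes, and let $J$ be the Jacobian. Each table entry is an affine form in the free parameters, with coefficients $0,\pm1$. By the product rule,

$$J=Q\,D_1\cdots D_n\,R.$$

Here the $D_i$ are diagonal, indexed by pairs consisting of a joint state $(x,h)$ and a free parameter $w$. The entry of $D_i$ is the $i$-th table entry at $(x,h)$, or $1$ if $w$ belongs to node $i$. The matrix $R$ records the derivative $0,\pm1$ of the omitted factor, and $Q$ sums the terms with a given $x$.

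The transpose of $J$ has the same form. Take whichever of the two has fewer columns, so that its nullity is the defect. Its kernel is isomorphic to the solution space of

$$y_n=R\xi,\qquad y_{i-1}=D_iy_i\quad(1\le i\le n),\qquad Qy_0=0.$$

This is the linearization of (Higman 1940). Homogenizing the entries with one new indeterminate preserves the rank. Every index is a tuple of boundedly many integers at most $r$, so the resulting sequence is uniform. □

The converse follows from Propositions 2 and 9 below.

## 3 ALGEBRAIC GEOMETRY OF GENERIC SUBSPACES

Put $d=2r-1$. Let $V_*$ be a complex vector space of dimension $3$, and let $V_0,\ldots,V_n$ have dimension $d$. We call $0,\ldots,n$ the *legs*, and write

$$V_S=\bigotimes_{a\in S}V_a,\qquad W=V_0\otimes\cdots\otimes V_n,\qquad \mathbb V=V_*\otimes W.$$

An operator on some of the factors acts as the identity on the others.

A *basic subspace* of $\mathbb V$ is the kernel of $\varphi\otimes\mathrm{id}$ for a linear map

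$$\varphi:V_S\to\mathbb C^m,\qquad \emptyset\ne S\subseteq\{*,0,\ldots,n\},\qquad m\in\{1,\ r-1,\ 2r-1\}.$$

A *term* is an expression formed from $\mathbb V$ and finitely many basic subspaces by intersections and sums. A basic subspace may occur repeatedly. The expression, the number $n$, the sets $S$ and the three-way choices of $m$ do not depend on $r$. A term is *admissible* if, for every $r\ge2$ and generic maps $\varphi$, all its sums are direct.

**Proposition 2.** *For every uniform sequence there is an admissible term whose value, for every $r\ge2$ and generic maps $\varphi$, has dimension equal to the nullity of $A_r$.*

Call the value of an admissible term *definable*. A subspace of $V_S$ is definable if its tensor product with the remaining factors is. Throughout, new maps $\varphi$ are chosen generically with respect to the earlier ones.

### 3.1 ARITHMETIC WITH DIRECT SUMS

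Intersecting pairs of generic planes in $V_*$ defines four generic points of the projective plane. Represent them by $p_1,p_2,p_3$ and $p_1+p_2+p_3$. Joining two distinct points is a direct sum.

Let $\{i,j,k\}=\{1,2,3\}$. The point $p_i+p_j$ is the intersection of the line through $p_i,p_j$ with the line through the other two points. The point $p_i-p_j$ is its intersection with the line through $p_i+p_k$ and $p_j+p_k$. So these points are definable.

Put $W_i=p_i\otimes W$. For an operator $A$ on $W$ let

$$[A]_{ij}=\{p_i\otimes x-p_j\otimes Ax : x\in W\}.$$

We call $A$ definable if $[A]_{12}$ is definable. We have just defined $[\pm1]_{ij}$.

**Lemma 3.** *Sums, products and, when they exist, inverses of definable operators are definable. If $A$ is definable, so is $p_1\otimes\ker A$. If $W=Z\oplus Z'$ with $Z,Z'$ definable, then the projection onto $Z$ along $Z'$ is definable.*

*Proof.* We have

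$$[BA]_{ik}=\big([A]_{ij}\oplus[B]_{jk}\big)\cap(W_i\oplus W_k).$$

Taking $A=1$ or $B=1$ shows that if one of the six subspaces $[A]_{ij}$ is definable, then all are. Next,

$$[A^{-1}]_{21}=[A]_{12},\qquad p_1\otimes\ker A=[A]_{12}\cap W_1.$$

The space $L=([A]_{12}\oplus W_3)\cap([B]_{13}\oplus W_2)$ consists of the vectors $p_1\otimes x-p_2\otimes Ax-p_3\otimes Bx$. Hence

$$[A+B]_{12}=(L\oplus[1]_{23})\cap(W_1\oplus W_2).$$

The projection corresponds to $\big([1]_{12}\cap(V_*\otimes Z)\big)\oplus\big(W_1\cap(V_*\otimes Z')\big)$. Comparing components shows that each sum is direct. □

**Lemma 4.** *Let $S$ be a set of legs, possibly empty, and let $Z\subseteq V_S$ be definable of dimension $1$ or $d$. Then a generic linear map $V_S\to Z$ is a definable operator.*

*Proof.* Take a new map $\varphi:V_*\otimes V_S\to\mathbb C^{\dim Z}$, and put $\varphi_i(x)=\varphi(p_i\otimes x)$. Intersect its basic subspace with the definable space

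$$(p_1\otimes V_S)\oplus(p_2\otimes Z),$$

tensored with the other legs. The result is $[A]_{12}$ for $A=(\varphi_2|_Z)^{-1}\varphi_1$, which is generic. □

In particular, a generic scalar $\lambda$ is definable. Two generic subspaces of $V_a$ of codimension $r-1$ meet in a line $\mathbb Cv_a$. Fix one such line on every leg. For any set $S$ of legs, Lemma 4 gives a definable operator

$$\Lambda_S:\ x\longmapsto \gamma_S(x)\bigotimes_{a\in S}v_a, \tag{1}$$

where $\gamma_S$ is a generic linear form on $V_S$.

### 3.2 A COUNTER FROM A GENERIC MATRIX

Put $V=V_0$ and $v=v_0$. On leg $0$ we can define a generic operator $T$, and the projection $P$ onto $\mathbb Cv$ along a generic hyperplane.

Some legs will serve as scratch space. Suppose the legs in a set $D$ have been identified with $V$, and that the product $P_D$ of the copies of $P$ on them is definable. An operator $A$ on the other legs is *definable modulo $D$* if $A\otimes P_D$ is definable. For this it suffices that some definable operator sends $x\otimes v^{\otimes D}$ to $Ax\otimes v^{\otimes D}$ for all $x$, since we can compose it with $P_D$.

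These operators are closed under sums and products. They are closed under inverses because

$$A^{-1}\otimes P_D=\big(A\otimes P_D+1\otimes(1-P_D)\big)^{-1}P_D .$$

We first copy $T$ and $P$ to every leg $a\ge1$. Lemma 4 defines generic maps

$$\alpha_a:V_0\otimes V_a\to V_0\otimes v_a,\qquad \beta_a:V_0\otimes V_a\to v\otimes V_a.$$

Write $\alpha_a(v\otimes x)=J_ax\otimes v_a$ and $\beta_a(y\otimes v_a)=v\otimes J'_ay$. The maps $J_a,J_a'$ are invertible. For $B\in\{1,T,P\}$, the operator $\beta_aB\alpha_a$ shows that $J_a'BJ_a$ is definable modulo $\{0\}$. Hence so is

$$(J_a'J_a)^{-1}J_a'BJ_a=J_a^{-1}BJ_a.$$

Identify $V_a$ with $V$ by $J_a$. The copies $T_a,P_a$ of $T,P$ are then definable modulo $\{0\}$, and $P_D$ is definable whenever $0\in D$. The vector $v_a$ becomes a vector of $V$ that is generic with respect to $T$ and $P$.

**Lemma 5.** *There are a basis $u_0=v,u_1,\ldots,u_{d-1}$ of $V$ and operators $\partial,U$, depending only on $T$ and $P$, such that*

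$$Pu_k=0\quad(k\ge1),\qquad \partial u_0=0,\qquad \partial u_k=u_{k-1}\quad(k\ge1),\qquad Uu_k=u_{k+1}\quad(k\le d-2).$$

*The operator $PU$ kills $u_0,\ldots,u_{d-2}$ but not $u_{d-1}$. On each leg $a\ge3$, the copies $\partial_a,U_a$ are definable modulo $\{0,1,2\}$.*

*Proof.* By genericity we can choose coordinates in which

$$T=\mathrm{diag}(t_1,\ldots,t_d),\qquad v=(1,\ldots,1),\qquad Pf=\Big(\sum_lw_lf_l\Big)v.$$

The $t_i$ are distinct and nonzero, and the $w_i$ are nonzero with sum $1$. Define

$$(\partial f)_i=\sum_{j\ne i}\frac{f_i-f_j}{t_i-t_j}.$$

Identify $V$ with the polynomials of degree less than $d$, by evaluation at the $t_i$. For $1\le k\le d-1$,

$$\partial(t^k)=\sum_{e=0}^{k-1}\Big(\sum_jt_j^{\,k-1-e}\Big)t^e-k\,t^{k-1}=(d-k)\,t^{k-1}+\text{lower terms}.$$

So $\partial$ kills constants and lowers every positive degree by exactly one. Let $u_k$ be the unique solution of $\partial u_k=u_{k-1}$ and $Pu_k=0$. It has degree $k$.

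The vector $T^{-1}v$ has degree $d-1$. Otherwise some polynomial $tg(t)-1$ of degree less than $d$ would have $d$ roots. Therefore $\partial+T^{-1}P$, which sends $u_0$ to $T^{-1}v$ and $u_k$ to $u_{k-1}$, is invertible. Let $U$ be its inverse. Then $PU$ is nonzero and kills $u_0,\ldots,u_{d-2}$.

It remains to define $\partial_a$. On arrays $(h_{ij})$ indexed by two legs $a,b$, consider

$$\Gamma_{ab}=T_a-T_b+P_b.$$

The equation $\Gamma_{ab}h=g$ is equivalent to

$$\sum_lw_lh_{il}=g_{ii},\qquad h_{ij}=\frac{g_{ij}-g_{ii}}{t_i-t_j}\quad(j\ne i). \tag{2}$$

Hence $\Gamma_{ab}$ is invertible, and $P_b\Gamma_{ab}^{-1}g=(g_{ii})_i\otimes v$. For $g=f\otimes v$, the solution of (2) is diagonal with entries $f_i/w_i$. This gives

$$P_a\Gamma_{ab}^{-1}(f\otimes v)=v\otimes f,\qquad P_b\Gamma_{ab}^{-2}(f\otimes v)=(f_i/w_i)_i\otimes v. \tag{3}$$

For $g=v\otimes f$, the solution of (2) satisfies $(\partial f)_i=h_{ii}-\sum_jh_{ij}$.

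Now apply

$$P_1\big(\Gamma_{a1}^{-1}-P_2\Gamma_{12}^{-2}\big)\,\Gamma_{a1}^{-1}P_a\Gamma_{a1}^{-1}$$

to $f\otimes v\otimes v$ on the legs $a,1,2$. The three rightmost factors produce $h\otimes v$, with $h$ as just described. The operator $P_1\Gamma_{a1}^{-1}$ extracts $h_{ii}$. By (3), $P_2\Gamma_{12}^{-2}$ divides $h_{ij}$ by $w_j$, after which $P_1$ gives $\sum_jh_{ij}$. The result is $\partial f\otimes v\otimes v$. □

### 3.3 FROM COUNTERS TO MATRICES

For $x\in\{0,\ldots,d-1\}^k$, write $u_x=u_{x_1}\otimes\cdots\otimes u_{x_k}$.

**Lemma 6.** *Let $\chi:\mathbb N^k\to\{0,1\}$ be computable in space linear in the binary length of its input. Then the operator $u_x\mapsto\chi(x)u_x$ on $k$ legs is definable modulo a fixed set of further legs.*

*Proof.* A counter machine has finitely many states and counters. In a nonhalting state $q$ it does one of two things:

- It increments a counter $c$ and goes to $q'$.
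- It goes to $q'$ if $c$ is zero, and otherwise decrements $c$ and goes to $q''$.

There is a counter machine that computes $\chi$, never raises a counter above $B=\max(1,x_1,\ldots,x_k)$, and halts with the input restored and all other counters zero. This is the standard simulation (see Fischer, et al. 1968). The Turing tape is cut into boundedly many blocks of $\lfloor\log_2(B+1)\rfloor$ bits, each held in a counter. With spare counters, one can copy, compare, halve, add and subtract without exceeding the largest operand or result. These operations suffice to read or change any bit.

Give one leg to each counter and one to each state. A configuration is a basis vector in which the counter legs hold their values, the current state has $u_1$, and the other states have $u_0$. Let $\Theta$ be the sum, over the nonhalting states $q$, of

$$U_{q'}U_c\,\partial_q\qquad\text{or}\qquad (U_{q'}P_c+U_{q''}\partial_c)\,\partial_q,$$

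according to the instruction. Along a run with inputs at most $d-1$, no counter exceeds $d-1$. By Lemma 5, $\Theta$ sends each configuration of the run to the next, and kills the last.

Since $\lambda$ is generic, $1-\lambda\Theta$ is invertible. On an initial configuration its inverse is the finite sum $\sum_t\lambda^t\Theta^t$. Let $q_{\rm in}$ be the initial state and $q_0,q_1$ the halting states for the two answers. Put

$$B_e=\partial_{q_e}(1-\lambda\Theta)^{-1}U_{q_{\rm in}},\qquad e=0,1.$$

Work modulo all legs except the input legs. Then $B_e$ sends $u_x$ to $\lambda^{t(x)}u_x$ if $\chi(x)=e$, and to zero otherwise, where $t(x)$ is the running time. The required operator is $B_1(B_0+B_1)^{-1}$. □

*Proof of Proposition 2.* We first pad $A_r$ without changing its nullity. Take its direct sum with a new indeterminate times the identity matrix of size $d^c-q(r)$, and add zero rows and unused indeterminates. We may then index the rows $i$ by $c+1$ digits in base $d$, and the columns $j$ and indeterminates $y$ by $c$ digits each.

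Define $a^*(k,i,j,y)$ on arbitrary tuples of natural numbers as follows. If $k=2\rho-2$ with $\rho\ge2$ and no digit exceeds $k$, it is the corresponding coefficient of the padded matrix $A_\rho$. Otherwise it is zero.

Assign a leg $\ell$ to $k$, and sets of legs $I,J,Y$ to $i,j,y$. The function $a^*$ is a difference of two functions covered by Lemma 6. So the diagonal operator $\Delta$ with entries $a^*$ is definable modulo the remaining legs. So is

$$B=P_\ell U_\ell\;\Lambda_Y\,\Lambda_J\;\Delta\;\Lambda_{\{\ell\}\cup I\cup Y}.$$

Apply $B$ to the vector with $u_j$ on $J$ and $v$ elsewhere. By (1), the first factor puts the vectors $v_a$ on the legs $\{\ell\}\cup I\cup Y$, up to a nonzero scalar. All their coordinates in the basis $(u_k)$ are nonzero. Write $b_i$ and $b'_y$ for the coordinates of their products on $I$ and $Y$. The factor $P_\ell U_\ell$ retains only $k=d-1=2r-2$. Up to a fixed nonzero factor on the other legs, the result is

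$$\sum_i b_i\,\gamma_J(u_j)\Big(\sum_y a^*(2r-2,i,j,y)\,b'_y\,\gamma_Y(u_y)\Big)u_i .$$

This is column $j$ of $A_r$, evaluated at the generic point $x_y=b_y'\gamma_Y(u_y)$, with rows and columns rescaled by nonzero numbers.

Let $\widetilde B$ be the definable operator on $W$ that represents $B$, and let $D$ consist of all legs outside $J$. By Lemma 3,

$$(p_1\otimes\ker\widetilde B)\cap\big(p_1\otimes\ker(1-P_D)\big)$$

is definable. Its dimension is the nullity of $A_r$. None of the expressions used depends on $r$. □

## 4 BAYESIAN NETWORKS AND EFFECTIVE DIMENSION

We now turn an admissible term into a network whose codimension is the dimension of the term.

### 4.1 REMOVING UNWANTED CONSTRAINTS

Let $M_0$ be a network in which no observed node has a child. For an observed node $i$, let $\xi_i$ be the vector of indicators of all its states but one, and put $m_i=\mathbb E[\xi_i\mid\mathrm{pa}(i)]$. The entries of the moments

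$$\mu_S=\mathbb E\Big[\bigotimes_{i\in S}\xi_i\Big],\qquad S\neq\emptyset,$$

are coordinates on the affine hull of the simplex.

Let $\mathcal D$ be an undirected graph on the observed nodes. Call it *separating* if, for any two distinct nonadjacent nodes, their set $I$ of common neighbors has these properties:

(a) $I$ is a clique.

(b) One of the two nodes has all parents of members of $I$ among its own parents.

(c) For generic tables, the entries of the tensors $\bigotimes_{i\in I'}m_i$, for $I'\subseteq I$, are linearly independent functions of those parents.

Let $\mathcal V_0$ be the Zariski closure of $M_0$ projected to the moments $\mu_S$ with $S$ a clique. Form $M$ by adding, for every nonadjacent pair, a hidden root whose children are that pair. We call these roots *links*. Each link has as many states as all observed variables have jointly.

**Lemma 7.** *If $\mathcal D$ is separating, the Zariski closure of $M$ is the product of $\mathcal V_0$ with the affine space of all nonclique moments.*

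*Proof.* A link has at most one child in any clique. So the clique moments of $M$ are those of $M_0$, with each table averaged over its links. This proves one inclusion.

Suppose $S$ is not a clique. Take a linked pair in $S$, and let $J$ be its connected component in the graph of links on $S$. Then $S\setminus J$ lies in the set $I(J)$ of common $\mathcal D$-neighbors of $J$, which is a clique by (a). Thus $J$ is the only component of $S$ with more than one node. For each such $J$, fix a spanning tree of links. Apply (b) to one linked pair in $J$ to select a node $i_J$.

Fix generic positive tables for $M_0$. A nonclique coordinate $\beta$ specifies a set $J_\beta$, a unit vector $e_{\beta,i}$ for each $i\in J_\beta$, and one entry of $\bigotimes_{i\in I'}m_i$ for some $I'\subseteq I(J_\beta)$. By (b) and (c), there is a function $g_\beta$ of the parents of $i_{J_\beta}$ that is dual to this entry. That is, its product with this entry has expectation $1$, and its product with every other such entry has expectation $0$.

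Make the links $L$ uniform. They have enough states to carry orthonormal functions $\psi_\beta$ of mean zero, one for each $\beta$. Replace $m_i$ by

$$m_i+\sum_{\beta:\ i\in J_\beta}c_{\beta,i}\,e_{\beta,i}\prod_L\psi_\beta(L).$$

The product is over the links at $i$ in the tree of $J_\beta$. Here $c_{\beta,i}=\varepsilon_\beta g_\beta$ for $i=i_{J_\beta}$, and $c_{\beta,i}=1$ otherwise. These tables need not be positive, since we only require points of the Zariski closure.

Expand $\mu_S$ and average over the links. If one node contributes its $\beta$-term, the product survives only if its tree neighbors do too, and hence all of $J_\beta$. So the clique moments do not change, and

$$\frac{\partial\mu_S}{\partial\varepsilon_\beta}\Big|_{\varepsilon=0}=\bigotimes_{i\in J_\beta}e_{\beta,i}\otimes\mathbb E\Big[g_\beta\bigotimes_{i\in S\setminus J_\beta}m_i\Big]$$

if $J_\beta\subseteq S$, while the derivative is zero otherwise.

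Order the nonclique coordinates by the size of their component $J$. By the choice of $g_\beta$, this Jacobian is triangular with unit diagonal. The nonclique moments therefore range over a dense set while the clique moments stay fixed. This proves the other inclusion. □

### 4.2 A TREE OF LINEAR EQUATIONS

Fix an admissible term, with maps $\varphi_j:V_{S_j}\to\mathbb C^{k_j}$. Let $H_*$ be a variable with $4$ states, and let $H_0,\ldots,H_n$ have $2r$ states. Together they form a variable $H$ with $4s$ states, where $s=(2r)^{n+1}$.

Let $\mathcal F$ be the space of functions of $H$, and view its dual as the space of complex measures. Identify $V_a$ with the measures of total mass zero on the states of $H_a$. Then $\mathbb V\subset\mathcal F^*$.

Let $\mathcal F_a$ consist of the functions that do not depend on $H_a$. Represent $\varphi_j$ by $k_j$ generic functions of $H_{S_j}$. Let $\mathcal F_j'$ be the span of these and the constant $1$, tensored with all functions of the other $H_a$. Then

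$$\mathbb V=\bigcap_a\mathcal F_a^\perp,\qquad \ker(\varphi_j\otimes\mathrm{id})=\mathbb V\cap\mathcal F_j'^{\perp}.$$

So the term can be rewritten using only intersections and direct sums of these annihilators.

**Lemma 8.** *There is a bipartite tree, independent of $r$, with vertices called large and small, that has the following properties. Each small vertex $Z$ carries a space $\mathcal F_Z$. This is one of the $\mathcal F_a,\mathcal F'_j$ if $Z$ is a leaf, and is $\mathcal F$ otherwise. Each large vertex has degree $1$, $2$ or $3$, and at most one neighbor that is a leaf. For any nonzero scalars $\lambda_{XZ}$, the system*

$$\sum_{X\sim Z}\lambda_{XZ}\,\omega_X\in\mathcal F_Z^\perp\qquad\text{for all small }Z, \tag{4}$$

*in measures $\omega_X$ of mass zero indexed by the large vertices, has a solution space isomorphic to the value of the term.*

*Proof.* We build a tree with a large root $X$ such that $\omega\mapsto\omega_X$ is the isomorphism.

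For an annihilator, join $X$ to one leaf carrying the corresponding space. For an intersection, join a new root to each of the two old roots through a separate small vertex. The three root measures must then be fixed nonzero multiples of each other.

For a direct sum, join the new root and both old roots to a single small vertex. Then $\omega_X$ is a combination of the old root measures with nonzero coefficients. It determines them because the sum is direct. □

### 4.3 THE NETWORK

**Proposition 9.** *For every admissible term there is a family such that, for all $r\ge2$, the expected dimension of $M(r)$ is its complete dimension, and its defect is the generic dimension of the term.*

*Proof.* The hidden nodes of $M_0$ are the $H_a$, joined in a complete acyclic graph, and a node $G_j$ for each $j$. The node $G_j$ has parents $H_{S_j}$ and $k_j+1\in\{2,r,2r\}$ states. The observed nodes are as follows.

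| Node | Parents | Number of states |
|---|---|---|
| $K_a$ | $H_a$ | as $H_a$ |
| $C_1,\ldots,C_7$ | $H$ | $4s$ |
| $Y_j^1,Y_j^2,Y_j^3$ | $H_{S_j}$ | as $H_{S_j}$ |
| $Y_j^4$ | $G_j$ | $k_j+1$ |
| large vertex $X$ | $H$ | $4s$ |
| $R_{X,l}$, $1\le l\le4$ | $H$ | $s$ |
| $R_{X,l}$, $5\le l\le 8-\deg X$ | $H$ | $2$ |
| small vertex carrying $\mathcal F$ | $H$ | $2$ |
| leaf carrying $\mathcal F_a$ | all $H_b$, $b\ne a$ | $2$ |
| leaf carrying $\mathcal F_j'$ | $G_j$ and all $H_b$, $b\notin S_j$ | $2$ |

The graph $\mathcal D$ consists of:

- the tree of Lemma 8;
- a clique on the $K_a$;
- edges from each $C_l$ to all $K_a$, and from $Y_j^1$ to the $K_a$ with $a\in S_j$;
- the paths $X-R_{X,l}-C_l$ and $Y_j^1-Y_j^2-Y_j^3-Y_j^4$.

*The graph is separating.* A nonadjacent pair with a common neighbor is of one of three kinds.

1. Both nodes are among the $C_l,Y_j^1,K_a$. Their common neighbors are nodes $K_a$. One of the pair is a $C_l$ or a $Y_j^1$, and it has the corresponding $H_a$ as parents.
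2. Their only common neighbor is $Y_j^1$, $Y_j^2$ or $Y_j^3$. Then one of the pair has parents $H_{S_j}$.
3. Their only common neighbor is a $C_l$, an $R_{X,l}$, a large vertex, or a small vertex that is not a leaf. Then one of the pair has parents $H$. Here we use that no large vertex is adjacent to two leaves.

Properties (a) and (b) follow. Property (c) holds because the tables of the $K_a$ are invertible, and each of the other common neighbors has no more states than its parents have jointly.

Add the links. All numbers of states have the form $2^\alpha r^\beta$, so $M$ is a family. The table of one link already has as many free entries as the complete dimension. By Lemma 7, the defect is therefore the codimension of $\mathcal V_0$ in the space of clique moments.

*Changing coordinates.* Let $\pi$ be the distribution of $H$. Let $\kappa_a$ be the matrix of probabilities $p(K_a\mid H_a)$, with columns indexed by $H_a$, and put $\kappa_S=\bigotimes_{a\in S}\kappa_a$. We omit $S$ when it contains all indices.

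Call $C_l,Y_j^1,Y_j^3,X$ the *row nodes*. Call $Y_j^2,Y_j^4,R_{X,l}$ and the small vertices the *column nodes*. Every edge of $\mathcal D$ not meeting a $K_a$ joins a row node to a column node.

Put $\widetilde\pi=\kappa\pi$. Represent a row node $O$ with parents $H_S$ by a vector of measures, and a column node $O'$ by a vector of functions:

$$\nu_O=\kappa_S(\pi_S\,m_O),\qquad f_{O'}=(\kappa^{\top})^{-1}\,\mathbb E[\xi_{O'}\mid H].$$

The mean of $\xi_O$ is $\langle\nu_O,1\rangle$, and that of $\xi_{O'}$ is $\langle\widetilde\pi,f_{O'}\rangle$. The moment on an edge $OO'$ is $\langle\nu_O,f_{O'}\rangle$.

Since $\kappa$ is a tensor product and $\kappa^\top1=1$, the new parameters have the same freedom as the old. They are arbitrary measures and functions on the states of $H$ or $H_{S_j}$, except that $\widetilde\pi$ has mass one and $f_Z\in\mathcal F_Z$ for small vertices. Here $\mathcal F_j'$ is defined by the $k_j$ generic functions $f_{Y_j^4}$. Indeed, the table of $Y_j^4$ is invertible, so these functions and $1$ span the transformed conditional probabilities of $G_j$.

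The moments of the $K_a$ are equivalent to $\widetilde\pi$. The moments of $C_l$ or $Y_j^1$, alone and with neighboring nodes $K_a$, are equivalent to $\nu_{C_l}$ or $\nu_{Y_j^1}$.

Generically, $\widetilde\pi$ and the entries of $\nu_{C_l}$ form a basis of $\mathcal F^*$. So the mean of $R_{X,l}$ and its moment with $C_l$ are equivalent to $f_{R_{X,l}}$. The same argument along each path recovers $f_{Y_j^2}$, $\nu_{Y_j^3}$ and $f_{Y_j^4}$ in turn.

After a birational change of the ambient coordinates, all these parameters are thus coordinates themselves. Fix them at generic values. The codimension of $\mathcal V_0$ is the dimension of the space of linear relations among the differentials of the remaining coordinates,

$$\langle\nu_X,1\rangle,\qquad\langle\nu_X,f_{R_{X,l}}\rangle,\qquad\langle\nu_X,f_Z\rangle\ \ (Z\sim X),\qquad\langle\widetilde\pi,f_Z\rangle, \tag{5}$$

taken with respect to the $\nu_X$ and the $f_Z\in\mathcal F_Z$ at a generic point.

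*Computing the relations.* In (5), $\nu_X$ is paired with

$$1+4(s-1)+(4-\deg X)+\deg X=4s+1$$

functions, in a space of dimension $4s$. One of them is $1$, at most one comes from a leaf and is nonconstant, and the others are generic. Removing any $f_Z$ therefore leaves a basis. So these functions satisfy a linear relation $\lambda_X$, unique up to scale, and its coefficient $\lambda_{XZ}$ on each $f_Z$ is nonzero.

Consider a relation among the differentials of (5). Varying $\nu_X$ shows that its coefficients on the coordinates involving $\nu_X$ have the form $w_X\otimes\lambda_X$, with $w_X\in\mathbb C^{4s-1}$. Let $c_Z$ be its coefficient on $\langle\widetilde\pi,f_Z\rangle$. Varying $f_Z$ gives the only other conditions:

$$c_Z\,\widetilde\pi+\sum_{X\sim Z}\lambda_{XZ}\,(w_X\cdot\nu_X)\in\mathcal F_Z^\perp. \tag{6}$$

Since $1\in\mathcal F_Z$, taking total mass determines $c_Z$. Put

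$$\omega_X=w_X\cdot\nu_X-\langle w_X\cdot\nu_X,1\rangle\,\widetilde\pi.$$

The map $w_X\mapsto\omega_X$ is an isomorphism onto the measures of mass zero, and it turns (6) into (4). Lemma 8 finishes the proof. □

Every step above is an explicit construction. Propositions 2 and 9 therefore complete the proof of Theorem 1.

## 5 POLYNOMIAL CONSTRAINTS

In the families just constructed, the defect is the codimension of the model. Such a model is defective exactly when an equality constraint distinguishes it from the saturated model.

### 5.1 A NETWORK WITH CONSTRAINTS ONLY AT THE PRIMES

**Corollary 10.** *Let $f(r)\in\mathbb N$ be polynomially bounded and computable in space $O(\log r)$. Some family with binary and $r$-state variables has defect and codimension $f(r)$ for every $r\ge2$.*

*Proof.* Apply Theorem 1 to the zero matrix with one row and $f(r)$ columns. □

Trial division works in this space. So there is a fixed graph whose variety is an irreducible hypersurface when $r$ is prime, and which has no constraint when $r$ is composite. Its complete dimension is a polynomial in $r$, while the primes are not eventually periodic. Hence its effective dimension is not eventually quasi-polynomial.

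Theorem 1 also limits what can occur. Substituting random integers into $A_r$ computes the defect of any fixed family, with high probability, in time polynomial in $r$.

### 5.2 NETWORKS WITH UNDECIDABLE CONSTRAINTS

**Corollary 11.** *For families with binary and $r$-state variables, none of the following questions is decidable.*

*(i) Does $M(r)$ have the expected dimension for every $r$?*

*(ii) Does $M(r)$ have the expected dimension for all sufficiently large $r$?*

*(iii) Does $M(r)$ imply a constraint for some $r$?*

*(iv) Does adding a given edge change the effective dimension for some $r$?*

*Moreover, the least $r$ for which $M(r)$ is defective, when it exists, has no computable bound in terms of the number of nodes.*

*Proof.* Given a Turing machine, let $f(r)=1$ if it halts on empty input within $\lfloor\log_2r\rfloor$ steps, and let $f(r)=0$ otherwise. The family of Corollary 10 can be computed from the machine. Deciding (i), (ii) or (iii) for this family would decide the halting problem.

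For (iv), add edges one at a time until the observed nodes form a complete acyclic graph. The last family is saturated, and no step lowers the dimension. So the answer to (iii) is yes exactly when the answer to (iv) is yes at some step.

The defect of an individual network is computable. A computable bound on the least defective $r$ would therefore decide (i). □

Taking a machine that searches for a contradiction in ZFC gives a family that has the expected dimension for every $r$ if and only if ZFC is consistent.

The construction uses both binary and $r$-state nodes, and many hidden variables. We do not know whether (i) remains undecidable when all variables have $r$ states, or when only one variable is hidden. In particular, these results leave open the classification of defective naive Bayesian networks. They show that no effective list of nondefective families can cover all graphs with binary and $r$-state variables.
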